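# One Copy per Hop: Sharp Limits of Append-Only Layer Memories on a Chained-Recall Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can recall any record exactly while storing each record in only one layer. We determine how much of this saving survives when lookups depend on one another. For $2\le H\le(\log N)^{1/3}$, we give an explicit $H$-hop task on $N$ random records. We find its optimal accuracy, within $7H/\log N$, for every fixed allocation of memory rows to layers.

The bound covers append-only writers with unlimited computation and access to the whole prefix. It assumes that each layer scans only its own memories, from oldest to newest. Depth, reader state and bits written per step may be as large as about $N^{1/(7H^2)}$.

If the layers together hold $c$ times the bits of the context, accuracy is at most $\Pr[U_1+\dots+U_H\le c]+o(1)$, where the $U_j$ are independent and uniform on $[0,1]$. Cyclic copying approaches this value as the allocation is spread over more layers. Thus one copy gives accuracy at most $1/H!+o(1)$, and at fixed $H$ vanishing error requires $H-o(1)$ copies. A cache shared by all layers is exact with one copy. For smaller models and questions at a random time and scale, content-adaptive allocation raises the optimum to the concave envelope of this curve, up to $o(1)$.

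## 1 Introduction

Full self-attention stores every token once per layer. The Predictive Abstraction Transformer (PAT) shows how to avoid much of this repetition (Anonymous, 2027). Its Proposition H.6.1 distributes a chunk of $K$ tokens over $L$ layers, using $O(K)$ rows in total, and recovers any token whose position is known in advance. Its Proposition H.5.1 also composes $H$ associations within $O(K)$ rows, provided the records and the choices that select them are available during writing.

Often those choices arrive only with the question. Suppose we ask for Ada's employer and then for that firm's landlord. If the first fact is stored at layer 20 and the second at layer 5, the model learns where to look after the second fact has gone by. Repeating the context $H$ times solves this problem for $H$ hops.

A good writer might hope to do much better. It could store compositions, combine records by coding, or place each record just before those it leads to. A deeper model could also use more and smaller memory banks. Counting the information in the context excludes none of these options, since one copy already contains all of it.

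Our first contribution is a task on which these options gain only $o(1)$ accuracy. The result holds for append-only writers and readers of bounded size (Section 3.1). For every fixed allocation of rows to layers, the best accuracy is asymptotically that of copying records in cyclic order and waiting for each one to appear.

Our second contribution is the resulting storage–accuracy curve, which is the Irwin–Hall distribution function. For large $H$ it rises from near zero to near one around $H/2$ copies. It reaches one at $H$ copies. On this task, PAT's $O(K)$ record-sized rows must therefore become $\Omega(HK)$ at every permitted depth.

Our third contribution concerns adaptive chunks and allocations, a direction that the PAT paper leaves open. When depth, hop count and rows written per step are at most small powers of $\log N$, and the question has a random time and scale, adaptivity gains only what is gained by using two different fixed rates on two parts of the stream.

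## 2 Related work

**Depth lower bounds.** Chen et al. (2024) prove that $L$ causal layers of size $N^{2^{-4L}}$ fail on some instance of a composition task that $L+1$ layers solve. This is the closest proof to ours. We borrow their reversed tables of growing size and their late selectors. We also borrow their observation that one further read of older tables is the same for indistinguishable versions of a newer table. Their theorem places no restriction on storage once the model is deep enough. Ours does, and it determines average-case accuracy.

**Cache lower bounds.** Haris and Onak (2025) and Haverbeck et al. (2026) bound the storage needed to approximate attention. Wang (2026) studies pointer chasing when each layer retains a subset of tokens. We allow arbitrary append-only encodings and obtain storage bounds larger than the entire context.

**Allocation and sharing across layers.** PyramidKV varies the cache budget by layer (Cai et al., 2024). Cross-layer attention and YOCO let several layers read one cache (Brandon et al., 2024; Sun et al., 2024). Biran et al. (2024) observe that a second hop can fail when the first finishes too late in the stack. Our task gives a factor-$H$ storage separation in favor of sharing.

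**Proof tools.** The cyclic layout is the flat schedule of broadcast disks (Acharya et al., 1995). Geometric epochs go back to Fredman and Saks (1989), and round elimination to Miltersen et al. (1998). Lemma A.2 is a compression argument in the style of Gennaro and Trevisan (2000). Appendix A.5 reproves a special case of the square-function inequality of Jones et al. (1996). The only specialized theorem we import is the extractor construction of Raz et al. (2002).

## 3 Theoretical analysis of layer memories

Logarithms have base two, and $[n]=\{0,\dots,n-1\}$. The context has $N=2^\lambda$ independent records, each uniform in $\Sigma=\{0,1\}^b$ with $b=\lambda^2$. Throughout, $N$ is sufficiently large and the size bound $\beta$ is a power of two satisfying

$$2\le H\le\lambda^{1/3},\qquad(\log\lambda)^4\le\log\beta\le\frac{\lambda}{7H^2}.$$

Put $R=\beta^{5H+2}$. Then $2R^H\le N$.

### 3.1 Unrestricted writers append to banks that are read once

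**The task follows a chain into the past.** A question arrives after record $T\le N$. The latest records form consecutive tables $X_H,\dots,X_1$, with $X_1$ last. Table $j$ has $n_j=n_1R^{j-1}$ records. Here $n_1\ge R$ is a power of two and $2n_H\le T$.

The question consists of a uniform address $A_1\in[n_1]$ and independent uniform selectors $w_2,\dots,w_H\in[\beta^5]$. It asks for $y_H$, where

$$y_j=X_j(A_j),\qquad A_{j+1}=\Gamma_j(A_j,y_j,w_{j+1}).$$

The routing maps $\Gamma_j$ are fixed polynomial-time functions, given in Appendix A.1. The *standard instance* has $T=N$ and $n_1=N/(2R^{H-1})$.

**A system of size $\beta$ has three parts.**

- After each record, a *writer* appends strings to $L\le\beta$ banks, at most $\beta$ bits in total. These strings are arbitrary functions of the prefix. Data-dependent positions and boundaries count toward their length.
- A *side memory* of $n_1$ bits is an arbitrary function of the first $T$ records.
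- A *reader* scans banks $1,\dots,L$ in order, each from oldest bit to newest, with $\beta$ bits of state. Its initial state, transitions and output may depend arbitrarily on the question and side memory. Transitions may also depend on the layer.

All parts may share random coins. A finite-precision Transformer that accumulates attention sums from oldest row to newest is such a reader. Its state holds the question tokens, one buffered row, a position counter, and each head's running maximum and sums.

For PAT, bank $\ell$ holds the memories read at layer $\ell$, and the local window belongs to the side memory. The smallest permitted $\beta$ covers all models of polylogarithmic size. The standard instance then allows $N^{1-o(1)}$ bits of side memory.

### 3.2 Cyclic copying is asymptotically optimal for every fixed allocation

A *profile* is a vector $a\in\mathbb R_{\ge0}^L$. Write $a(s,t]=\sum_{s<\ell\le t}a_\ell$.

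Given profiles $a_1,\dots,a_H$, define a *scan* as follows. Draw independent uniform $U_j\in(0,1]$ and set $t_0=0$. Let $t_j$ be the least $t\le L$ with

$$a_j(t_{j-1},t]\ge U_j.$$

Let $\Phi(a_1,\dots,a_H)$ be the probability that all $H$ times exist. Write $\Phi(a)$ when every profile equals $a$.

**Fixed allocations have a computable optimum.** Suppose each chunk of $K$ records adds $m_\ell$ rows of $b$ bits to bank $\ell$, where $K\le\beta$ is a power of two and $b\sum_\ell m_\ell\le\beta$. Put $a_\ell=m_\ell/K$. On the standard instance, Theorem A.5 gives

$$\Phi(a)\ \le\ \text{optimal accuracy}\ \le\ \Phi(a)+7H/\lambda.$$

**Total storage gives the Irwin–Hall curve.** Let $c=\sum_\ell a_\ell$ count the stored copies, and put $I_H(c)=\Pr[U_1+\dots+U_H\le c]$. Lemma A.6 gives

$$I_H(c)-H\max_\ell a_\ell\ \le\ \Phi(a)\ \le\ I_H(c).$$

| Limiting accuracy $I_H(c)$ | $c=1$ | $c=2$ | $c=3$ | $c=4$ |
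|---|---|---|---|---|
| $H=2$ | 1/2 | 1 | 1 | 1 |
| $H=3$ | 1/6 | 5/6 | 1 | 1 |
| $H=4$ | 1/24 | 1/2 | 23/24 | 1 |

If all layers may read one shared bank, then $c=1$ and $H$ layers give accuracy one.

### 3.3 Adaptive allocation attains the concave envelope

Now let the writer choose when and where to append, subject to an expected total of $cNb$ bits. Choose the question time and table scale at random, unknown to the writer.

Suppose $H\le\lambda^{1/50}$, and suppose that depth and rows written per step are at most $\lambda^{1/10}$. Theorem A.8 shows that the optimal accuracy is $\widehat I_H(c)\pm o(1)$, where $\widehat I_H$ is the least concave majorant of $I_H$ on $[0,\infty)$. At fixed $H$, vanishing error still requires $H-o(1)$ copies.

## 4 Conclusion

Distributing records across layers saves storage when their addresses are known in advance. On our chained-recall task, bounded append-only systems need half a copy per hop to reach the accuracy threshold at large $H$. At fixed $H$, they need a full copy per hop for vanishing error.

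**Limitations and future work.** The results are asymptotic and give no numerical prediction at current context lengths. The task has long-range dependencies and late selectors, so it lies outside the hypotheses of PAT's composition theorems.

The append-only assumption is necessary for this task. A cache that keeps the latest $2n_{H-1}$ records in all $H$ layers, and then evicts them from all but the last, solves the standard instance with $1+o(1)$ copies. Whether another task forces $\Omega(H)$ copies from writers that can edit old memories remains open.

## A Routing, hop elimination, and allocation

We first bound how many records a sequence of banks can make predictable. We then show that a reader gains almost nothing on later hops before its current record becomes predictable.

### A.1 The routing maps spread every large set of records

We use the following theorem of Raz et al. (2002). For all $k\le r$ and $0<\epsilon<1/2$, there is a polynomial-time map

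$$\mathrm{Ext}:\{0,1\}^r\times\{0,1\}^d\to\{0,1\}^k,\qquad d=O(\log^3(r/\epsilon)),$$

with this property. If its first argument is uniform on any set of size at least $2^k$, and its second is independent and uniform, then its output is within total variation $\epsilon$ of uniform.

**Lemma A.1 (Explicit routing).** There are polynomial-time maps $\Gamma_j:[n_j]\times\Sigma\times[\beta^5]\to[n_{j+1}]$ such that, for an independent uniform selector $w$:

1. If $(A,y)$ is uniform on a set of at least $n_{j+1}/\beta^4$ pairs, then $\Gamma_j(A,y,w)$ is within total variation $1/\lambda$ of uniform.
2. For every $(A,y)$, the residue $\Gamma_j(A,y,w)\bmod\beta$ is uniform.

*Proof: extract the high bits and supply the low bits.*

Take $r=\log n_j+b$, $k=\log(n_{j+1}/\beta^4)$ and $\epsilon=1/\lambda$. The seed has $O((\log\lambda)^3)\le\log\beta$ bits. Read it from the first $\log\beta$ bits of $w$. Append the remaining $4\log\beta$ bits of $w$ to the extractor output as its low-order bits. □

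### A.2 Short banks make few records predictable

Fix $T$, $n_1$, all coins, and the records before table $H$. Let $W_{j,\ell}$ be the string appended to bank $\ell$ while table $j$ arrives. It depends only on $X_H,\dots,X_j$. The *realized profile* $a_j$ has entries

$$a_{j,\ell}=|W_{j,\ell}|/(n_jb).$$

A *stage-$j$ program* $P$ has a start layer $s_P\in\{0,\dots,L\}$ and takes an input $q=(A_j,w_{j+1},\dots,w_H)$. It initializes a $\beta$-bit state $\sigma$ from $q$. For $\ell=s_P+1,\dots,L$, and within each layer for $k=H,\dots,j$, it performs an arbitrary update

$$\sigma\leftarrow\delta_{\ell,k}(q,\sigma,W_{k,\ell}).$$

It outputs a function of $q$ and its final state. For given tables, $\operatorname{acc}(P)$ is the fraction of inputs on which it outputs $y_H$.

Fix the older tables $Y=(X_H,\dots,X_{j+1})$, and write $X=X_j$ and $n=n_j$. Let $P=P(X)$ be chosen by any rule from a fixed family of at most $2^{3\lambda n}$ stage-$j$ programs. Put $s=s_P$ and

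$$Z_t=\big(P,(W_{j,\ell})_{s<\ell\le t}\big),\qquad0\le t\le L.$$

Call $y$ *likely* for address $A$ at time $t$ if $\Pr[X(A)=y\mid Z_t]>1/R$. Let $\tau(A)$ be the first $t\in\{s,\dots,L\}$ at which the true value $X(A)$ is likely. Set $\tau(A)=L+1$ if there is none.

**Lemma A.2 (Predictable records use storage).** Except with probability $2^{-n}$, every $t\in\{s,\dots,L\}$ satisfies

$$\frac{\#\{A:\tau(A)\le t\}}{n}\le a_j(s,t]+\frac5\lambda.$$

*Proof: compress any table that violates the bound.*

Suppose the bound fails at $t$, with $k$ addresses counted. Describe $X$ by:

- the program $P$, in $3\lambda n$ bits;
- the time $t$ and the lengths of $W_{j,s+1},\dots,W_{j,t}$, in $4\lambda\beta\le n$ bits;
- those strings, in $nb\,a_j(s,t]$ bits;
- the set of counted addresses, in $n$ bits;
- for each counted address, the rank of its value among all values likely for it at some time from $s$ to $t$;
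- the other $n-k$ records in full.

The first three fields determine $Z_s,\dots,Z_t$, and hence the lists used in the fifth. Each list has at most $(L+1)R\le N$ members, so a rank takes $\lambda$ bits. The description therefore determines $X$.

Since $kb>nb\,a_j(s,t]+5\lambda n$, its length is less than $nb-\lambda n+2n\le nb-n$. Fewer than $2^{nb-n}$ of the $2^{nb}$ tables have such a description. □

### A.3 Resampling one table eliminates one hop

Let $\psi_j(s)$ be the probability that the scan with the realized profiles completes hops $j,\dots,H$ from $t_{j-1}=s$. It depends only on $X_H,\dots,X_j$. With $\psi_{H+1}=1$ and $F(t)=\min\{1,a_j(s,t]\}$,

$$\psi_j(s)=\sum_{t=s+1}^L\big(F(t)-F(t-1)\big)\psi_{j+1}(t).\tag{A.1}$$

An earlier start with the same $U_j,\dots,U_H$ finishes each hop no later, so $\psi_j$ is nonincreasing. Also $\psi_j(L)=0$ for $j\le H$.

Define the *excess* of a stage-$j$ program by

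$$\operatorname{exc}(P)=\max\{0,\operatorname{acc}(P)-\psi_j(s_P)\}.$$

**Proposition A.3 (Small program families barely outperform the scan).** For every fixed family $\mathcal F$ of at most $2^{3\lambda n_j}$ stage-$j$ programs,

$$\mathbb E\max_{P\in\mathcal F}\operatorname{exc}(P)\le\frac{7(H-j+1)}\lambda.$$

*Proof: group addresses by $\tau$ and build a next-stage program for each group.*

We use downward induction on $j$. Fix $Y$, so that expectations are conditional on $Y$ until the last step. Let $P(X)$ maximize the excess, with ties broken in a fixed order. Use the notation of Appendix A.2 for this rule.

**1. Compare the times $\tau(A)$ with the scan.**

Let $p_t$ be the fraction of addresses with $\tau(A)=t$. Let $\alpha_t\le p_t$ be the fraction of inputs on which $\tau(A)=t$ and $P$ is correct. Define

$$g(s)=1,\qquad g(t)=\psi_{j+1}(t)\quad(s<t\le L),\qquad g(L+1)=0.$$

The differences $g(t)-g(t+1)$ are nonnegative and sum to one. Outside the exceptional event of Lemma A.2, summation by parts and (A.1) give

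$$\sum_{t=s}^{L+1}p_tg(t)\le\sum_{t=s}^L\Big(F(t)+\frac5\lambda\Big)\big(g(t)-g(t+1)\big)=\psi_j(s)+\frac5\lambda.$$

Let $\mathcal E_t$ be the event that $\operatorname{exc}(P)>0$ and $s<t$. Since $\operatorname{acc}(P)=\sum_t\alpha_t$ and $\alpha_s\le p_sg(s)$,

$$\mathbb E\operatorname{exc}(P)\le\frac5\lambda+2^{-n}+\sum_{t=1}^{L+1}D_t,\qquad D_t=\mathbb E\big[\mathbf 1_{\mathcal E_t}(\alpha_t-p_tg(t))\big].\tag{A.2}$$

**2. Handle the last hop.**

If $j=H$, then $g(t)=1$ for $t\le L$, so those $D_t$ are nonpositive. The output is determined by $q$ and $Z_L$. A correct output with $\tau(A)=L+1$ equals $X(A)$ while having conditional probability at most $1/R$. Thus $D_{L+1}\le1/R$, and (A.2) is at most $7/\lambda$.

**3. Draw versions that agree before layer $t$.**

Now let $j<H$ and fix $t\in\{1,\dots,L+1\}$. Put

$$Q=\beta^{5H},\qquad n'=n_{j+1}=Q\beta^2n,\qquad t'=\min\{t,L\}.$$

On $\mathcal E_t$ we have $g(t)=\psi_{j+1}(t')$, which depends only on $Y$.

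Draw $Z_{t-1}$, and then draw $X^1,\dots,X^Q$ independently from the conditional law of $X$. Each version is marginally uniform, and all versions select the same $P$.

Let $S$ contain the pairs $(v,A)$ for which version $X^v$ satisfies $\mathcal E_t$ and has $\tau(A)=t$. Let $r(v,A)$ be the fraction of selector sequences on which $P$ is correct from address $A$ with tables $(Y,X^v)$. Then

$$D_t=\mathbb E\,\frac1{Qn}\sum_{(v,A)\in S}\big(r(v,A)-\psi_{j+1}(t')\big).\tag{A.3}$$

Form $S'$ by deleting $(v,A)$ from $S$ whenever another version has the same value at $A$. Membership of $(v,A)$ in $S$ depends only on $X^v$, and it implies that $X^v(A)$ is not likely at time $t-1$. Each other version therefore matches this value with probability at most $1/R$. The deleted pairs contribute at most $Q/R=\beta^{-2}$ to (A.3).

Outcomes with $|S'|<Qn/\beta^2$ contribute at most another $\beta^{-2}$. On every remaining outcome, the pairs $(A,X^v(A))$ indexed by $S'$ are distinct and number at least $n'/\beta^4$. Fix such an outcome.

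**4. Build a program that starts at $t'$.**

For $(v,A)\in S'$ and $w\in[\beta^5]$, say that $(v,A,w)$ *leads to* $\Gamma_j(A,X^v(A),w)$. Its *score* is the fraction of $(w_{j+2},\dots,w_H)$ on which $P$ is correct with version $v$, address $A$ and $w_{j+1}=w$.

For each $A'\in[n']$, select a highest-scoring triple leading to $A'$, and call its score $r^*(A')$. If none exists, select any triple and put $r^*(A')=0$.

For each input $q$, record the state of $P$ in layer $t$ just before it reads $W_{j,t}$. If $t=L+1$, record its final state. This state is determined by $q$, $Y$ and $Z_{t-1}$, so **one recorded state serves all $Q$ versions**.

Define a stage-$(j+1)$ program $P'$ with start layer $t'$. On input $(A',w_{j+2},\dots,w_H)$, it looks up the selected triple $(v,A,w)$ and forms $q=(A,w,w_{j+2},\dots,w_H)$. It then resumes $P$ from the recorded state:

- If $t\le L$, its initialization applies $\delta_{t,j}$ to a stored copy of version $v$'s string $W_{j,t}$.
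- In each layer $\ell>t$, it applies $P$'s updates for tables $H,\dots,j+1$. It composes the last of these with $\delta_{\ell,j}$ on version $v$'s stored string.
- It returns $P$'s output.

When the triple leads to $A'$, the two inputs have the same correct answer. Lemma A.1(1) therefore gives

$$\operatorname{acc}(P')\ge\frac1{n'}\sum_{A'}r^*(A')\ge\frac1{|S'|}\sum_{(v,A)\in S'}r(v,A)-\frac1\lambda.\tag{A.4}$$

**5. Count the possible programs.**

The following data specify $P'$.

| Data | Bits, at most |
|---|---|
| The index of $P$ in $\mathcal F$, and $t$ | $3\lambda n+n$ |
| Each version's $L$ strings, with delimiters | $Q\cdot2(\beta n+L)\le4\beta Qn$ |
| One recorded state for each $q$ | $n\beta^{5(H-j)}\cdot\beta\le Qn$ |
| One triple for each $A'$ | $n'\log(Qn\beta^5)\le2\lambda n'$ |

The first three rows total at most $Q\beta^2n=n'$. Let $\mathcal F'$ contain the programs specified by all data of this form. It has at most $2^{3\lambda n'}$ members and does not depend on $Y$.

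**6. Sum over the groups.**

Put $\Delta(Y)=\max_{P'\in\mathcal F'}\operatorname{exc}(P')$. The constructed program has accuracy at most $\psi_{j+1}(t')+\Delta(Y)$. Equations (A.3) and (A.4) give

$$D_t\le2\beta^{-2}+\big(\Delta(Y)+1/\lambda\big)\,\mathbb E[\mathbf 1_{\mathcal E_t}p_t].$$

The last factors sum to at most one over $t$. Hence (A.2) yields

$$\mathbb E\operatorname{exc}(P)\le\Delta(Y)+\frac6\lambda+2^{-n}+\frac{2(L+1)}{\beta^2}\le\Delta(Y)+\frac7\lambda.$$

Average over $Y$ and apply the induction hypothesis to $\mathcal F'$. □

**Theorem A.4 (Realized profiles bound accuracy).** For every permitted $T$ and $n_1$, every system of size $\beta$ has accuracy at most

$$\mathbb E\,\Phi(a_1,\dots,a_H)+7H/\lambda.$$

*Proof: treat each side-memory value as a program.*

Condition on the coins and the records before table $H$. The strings written before that table are then constants, and their scans can be absorbed into the updates $\delta_{\ell,H}$. Each side-memory value defines a stage-1 program with start layer zero. Apply Proposition A.3 to these at most $2^{n_1}$ programs. Finally use $\psi_1(0)=\Phi(a_1,\dots,a_H)$ and average. □

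### A.4 Cyclic copying attains the bound

**Theorem A.5 (Optimal accuracy for a fixed allocation).**

- The task is the standard instance.
- The chunk length $K\le\beta$ is a power of two.
- Each completed chunk adds $m_\ell b$ bits to bank $\ell$, for integers $m_\ell\ge0$ with $b\sum_\ell m_\ell\le\beta$.

With $a_\ell=m_\ell/K$, the best accuracy of a system of size $\beta$ lies between $\Phi(a)$ and $\Phi(a)+7H/\lambda$.

*Proof: assign offsets to layers cyclically.*

Every table consists of whole chunks, so every realized profile equals $a$. Theorem A.4 gives the upper bound.

For the construction, list the offsets $0,1,\dots,K-1,0,1,\dots$ and assign the next $m_\ell$ to bank $\ell$. Each chunk copies the records at those offsets into that bank. In each layer the reader looks for its current record. If it finds the record, it computes the next address for use in the following layer. This takes $b+O(\lambda)$ bits of state.

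Banks $s+1,\dots,t$ cover exactly a fraction $\min\{1,a(s,t]\}$ of the offsets. By Lemma A.1(2), the offsets of $A_1,\dots,A_H$ are independent and uniform. The reader's finishing times therefore have the law of the scan. □

**Lemma A.6 (The scan is governed by a sum of uniforms).** All profiles satisfy

$$\Phi(a_1,\dots,a_H)\le I_H\Big(\sum_\ell\max_ja_{j,\ell}\Big).$$

A common profile $a$ of total $c$ also satisfies $\Phi(a)\ge I_H(c)-H\max_\ell a_\ell$.

*Proof: add the storage passed during each hop.*

A successful scan has $U_j\le a_j(t_{j-1},t_j]$ on disjoint layer intervals. Summing proves the first bound.

For the second, put $\eta=\max_\ell a_\ell$. A completed hop passes at most $U_j+\eta$ of the profile. Thus no hop can fail when $\sum_jU_j\le c-H\eta$. The sum of uniforms has density at most one, so $I_H$ is 1-Lipschitz. □

**Corollary A.7 (Storage thresholds).** Under the assumptions of Theorem A.5, with $c=\sum_\ell a_\ell$:

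1. If $c\le1$, accuracy is at most $c^H/H!+7H/\lambda$.
2. If $c=H/2-z$ with $z\ge0$, accuracy is at most $e^{-2z^2/H}+7H/\lambda$.
3. At fixed $H$, accuracy $1-o(1)$ requires $c\ge H-o(1)$. Accuracy one is attainable at $c=H$.
4. A reader making $f$ passes through the stack has accuracy at most $I_H(fc)+7H/\lambda$, provided the system with its banks repeated $f$ times has size $\beta$.

*Proof: evaluate the Irwin–Hall bound.*

The simplex volume gives $I_H(c)=c^H/H!$ for $c\le1$. Hoeffding's inequality gives the second claim. By symmetry, $1-I_H(H-\theta)=\theta^H/H!$ for $0\le\theta\le1$. This gives necessity in the third claim, and $H$ banks with $m_\ell=K$ give sufficiency. For the fourth, apply Theorem A.5 and Lemma A.6 to the repeated banks. □

### A.5 Adaptive allocation gains only a mixture of two rates

Take $\log\beta=\lceil(\log\lambda)^4\rceil$ and $H\le\lambda^{1/50}$. Put $J=\lfloor\lambda/(2\log R)\rfloor$, so $J\ge\lambda^{9/10}$.

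The *random-scale instance* draws $u$ uniformly from $\{1,\dots,J\}$ and sets $n_1=R^u$. Then $n_H\le N^{2/3}$. It independently draws $T$ uniformly from the integers in $[2N^{2/3},N]$. The reader receives $u$ and $T$, and the writer receives neither.

**Theorem A.8 (Optimal accuracy with adaptive allocation).**

- The system has size $\beta$ and $L\le\lambda^{1/10}$ banks.
- Each step appends at most $\mu b$ bits, where $\mu=\lambda^{1/10}$.
- The expected total appended over $N$ records is at most $cNb$ bits.

The best accuracy of such a system on the random-scale instance is $\widehat I_H(c)\pm o(1)$.

*Proof: show that neighboring scales see almost the same profile.*

**1. Replace table profiles by moving averages.**

Fix all records and coins. Let $\rho(i)\in\mathbb R_{\ge0}^L$ list the lengths appended at step $i$, divided by $b$. Thus $\|\rho(i)\|_1\le\mu$. Extend $\rho$ periodically modulo $N$, and let $\bar\rho_k(T)$ be its average over the $R^k$ positions ending at $T$.

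Table $j$ is such a window with $k=u+j-1$, shifted by at most $2n_j/R$ positions. Hence $\|a_j-\bar\rho_{u+j-1}(T)\|_1\le4\mu/R$. Lemma A.6 now bounds $\Phi(a_1,\dots,a_H)$ by

$$I_H\Big(\|\bar\rho_u(T)\|_1+\sum_{k=u}^{u+H-2}\|\bar\rho_{k+1}(T)-\bar\rho_k(T)\|_1+\frac{4H\mu}R\Big).\tag{A.5}$$

This quantity lies in $[0,1]$. Making $T$ uniform modulo $N$ therefore changes its expectation by $O(N^{-1/3})$.

**2. Bound the variation across scales.**

At frequency $\theta\in[-1/2,1/2]$, averaging over $R^k$ positions has a Fourier multiplier $\varphi_k$ satisfying

$$|1-\varphi_k|\le\pi R^k|\theta|,\qquad|\varphi_k|\le\min\{1,(2R^k|\theta|)^{-1}\}.$$

Let $\chi_k$ indicate $R^k|\theta|\le1$. Two geometric series give $\sum_k|\varphi_k-\chi_k|\le2\pi+1$. Since $\chi_k$ changes at most once, $\sum_k|\varphi_{k+1}-\varphi_k|<16$. Each term is at most two, so Parseval's identity gives

$$\sum_k\mathbb E_T\|\bar\rho_{k+1}(T)-\bar\rho_k(T)\|_2^2\le32\mu^2.$$

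By Cauchy–Schwarz, the sum inside (A.5) has expectation over $u,T$ at most $H\mu\sqrt{32L/J}=o(1)$.

**3. Apply the storage budget.**

Averaging also over records and coins gives $\mathbb E\|\bar\rho_u(T)\|_1\le c$. The function $I_H$ is 1-Lipschitz, and $\widehat I_H$ is concave and nondecreasing. Jensen's inequality thus bounds the expectation of (A.5) by $\widehat I_H(c)+o(1)$. Apply Theorem A.4 for each $(u,T)$ to obtain the upper bound.

**4. Attain the envelope.**

We may assume $c\le H$. Choose $c_1,c_2\in[0,H]$ and $p\in[0,1]$ with

$$pc_1+(1-p)c_2=c,\qquad pI_H(c_1)+(1-p)I_H(c_2)=\widehat I_H(c).$$

Let $K=L$ be the largest power of two not exceeding $\lambda^{1/20}$. For rate $c_i$, spread $\lfloor c_iK\rfloor$ rows per chunk as evenly as possible over the layers and copy cyclically. Use rate $c_1$ on the first fraction $p$ of the chunks and rate $c_2$ on the rest, rounding in favor of the cheaper rate. This respects the budget and appends at most $HKb\le\mu b$ bits per step.

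With probability $1-o(1)$, all tables lie in one part and the question avoids the unfinished last chunk. In part $i$, the argument of Theorem A.5 and Lemma A.6 give accuracy at least $I_H(c_i)-(H^2+1)/K-o(1)$. Since $H^2/K=o(1)$, the overall accuracy is at least $\widehat I_H(c)-o(1)$. □

A mixture of rates has value one only if every rate used is at least $H$. Hence $\widehat I_H(c)<1$ for $c<H$. At fixed $H$, vanishing error therefore requires $H-o(1)$ copies for these adaptive systems as well.
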